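\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{stmaryrd}
\newcommand{\avec}{{\bf a}}
\newcommand{\bvec}{{\bf b}}
\newcommand{\hvec}{{\bf h}}
\newcommand{\uvec}{{\bf u}}
\newcommand{\vvec}{{\bf v}}
\newcommand{\xvec}{{\bf x}}
\newcommand{\yvec}{{\bf y}}
\newcommand{\zvec}{{\bf z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Short Proofs of the Observation-Node Bounds for Recurrent Neural Networks with Linear Threshold and ReLU Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sun, Ching, and Akutsu proved that a recurrent ReLU network with state space $\mathbb{R}^n$ needs at least $n/2$ observation nodes to be globally observable, and that a network of indegree $K$ attains this bound when $n=2K$. We prove each half of this theorem in a few lines of linear algebra. For the construction, one positive invertible matrix gives a linear formula for the initial state, with no recursion and no case analysis on $K$. The same idea attains $\lceil n/2\rceil$ for all $1\leq K\leq n$, using only the outputs at times $0,1,2$. For the lower bound, we adapt an argument from affine phase retrieval and obtain two indistinguishable states by solving two linear systems. We also give a short proof of their theorem on linear threshold networks observable from one node, and extend it to every indegree $K\geq3$ and every positive multiple $n$ of $K$.
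\end{abstract}

\section{Introduction}\label{sec:introduction}
A network is observable from a set of nodes if the values of those nodes over a finite time interval determine its whole initial state. Since sensors are costly, one would like this set to be small. For linear systems, observability is decided by a rank test \cite{kalman}. For a class of nonlinear networks, a basic question is how few observation nodes its best member needs. Bounds of this kind have been obtained for Boolean networks \cite{sun24} and for Leaky-ReLU networks \cite{leaky}.

Sun, Ching, and Akutsu \cite{sca} studied the question for recurrent neural networks with $n$ nodes, each updated by a linear threshold function ($K$-LT networks) or a ReLU function ($K$-ReLU networks) of exactly $K$ variables. We regard as their main theorem the sharp bound for real-valued ReLU networks: at least $n/2$ observation nodes are necessary \cite[Theorem~3]{sca}, and $n/2$ suffice for a suitable $K$-ReLU network when $n=2K$ \cite[Theorem~2, stated for $K\geq3$]{sca}. Most of the work there is in the construction. The initial state is decoded by a recursion of depth about $\log_2K$, with separate arguments for even $K$, odd $K\geq7$, $K=3$, and $K=5$. Their remaining theorem \cite[Theorem~1]{sca} gives a $K$-LT network observable from one node when $K\geq4$ and $n=hK$, with $h$ odd and coprime to $K$.

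The lower bound rests on a known fact: an injective ReLU layer on $\mathbb{R}^d$ has at least $2d$ units. See Puthawala et al.\ \cite{puthawala}, the earlier work of Bruna, Szlam, and LeCun \cite{bruna}, and, for arbitrary biases, Haider, Ehler, and Balazs \cite[Proposition~2.9]{haider}. The proofs in \cite{haider} and \cite{sca} follow the same route. They choose a generic direction, go far enough along it both ways to dominate the biases, count the active units at the two ends, and apply a small perturbation at an end with too few. We use instead the splitting of rows by which Gao, Sun, Wang, and Xu \cite[Theorem~2.2]{gao} treated the absolute value function in affine phase retrieval. That idea is theirs, and we adapt it to ReLU.

Our contributions are the following. None of the proofs relies on a result from the papers just cited.
\begin{itemize}
\item[(i)] We reprove the main theorem of \cite{sca} in Proposition~\ref{prop:2K} (the construction) and in Proposition~\ref{prop:layer} with Theorem~\ref{thm:lower} (the lower bound).

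As in \cite{sca}, the construction stores a number through its positive and negative parts, a standard device \cite{bruna,shang,puthawala}. The new point is to observe one member of \emph{each} such pair and to give it nonnegative weights. All states are nonnegative after one step, so these observed nodes then act linearly and reveal the hidden ones. This removes the recursion and all four cases. It also shows that the best-case number of observation nodes is $\lceil n/2\rceil$ for all $1\leq K\leq n$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}).

The lower bound is proved by switching off a basis of units. It needs no generic choice, no large or small parameter, no count of signs, and no separate treatment of constant units.

\item[(ii)] We reprove the linear threshold theorem, for all $K\geq3$ and $n=hK$ with $h\geq1$ (Theorem~\ref{thm:lt}). We keep two ingredients of \cite{sca}, whose construction builds on Guo et al.\ \cite{guo}: a ring of blocks, and a threshold map that exchanges two complementary states. We shift the coordinates only once per circuit of the ring, instead of at every step. The residue calculations then disappear, along with the parity and coprimality assumptions.
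\end{itemize}

Section~\ref{sec:problem} fixes the model. Section~\ref{sec:lt} treats linear threshold networks. Section~\ref{sec:relu}, which does not depend on Section~\ref{sec:lt}, proves the main theorem, and Section~\ref{sec:conclusion} concludes. Table~\ref{tab:notation} lists the notation.

\begin{table}[t]
\caption{Notation}\label{tab:notation}
\centering\small
\begin{tabular}{ll}
\hline
\textbf{Symbol} & \textbf{Meaning}\\
\hline
$\llbracket a,b\rrbracket$ & The integers from $a$ to $b$\\
$\one$, $\zero$, $I$ & All-ones vector, zero vector, and identity matrix of the appropriate size\\
$[\vvec]_i$ or $v_i$ & Entry $i$ of the column vector $\vvec$\\
$[\vvec]_+$ & The vector with entries $\max(v_i,0)$, so that $\vvec=[\vvec]_+-[-\vvec]_+$\\
$\uvec\leq\vvec$ & Entrywise inequality\\
\hline
\end{tabular}
\end{table}

\section{Problem Formulation}\label{sec:problem}
We use the model of \cite{sca}. A network has state $\xvec(t)=(x_1(t),\ldots,x_n(t))$ and evolves by $x_i(t+1)=f_i(\xvec(t))$, $i\in\llbracket1,n\rrbracket$. Two kinds of networks are considered.
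\begin{description}
\item[Linear threshold network.] The state space is $\{0,1\}^n$, and $f_i(\xvec)=1$ exactly when $\avec_i\cdot\xvec\geq\theta_i$.
\item[General ReLU network.] The state space is $\mathbb{R}^n$, and $f_i(\xvec)=[\avec_i\cdot\xvec+b_i]_+$.
\end{description}
Here $\avec_i\in\mathbb{R}^n$ and $\theta_i,b_i\in\mathbb{R}$. We speak of a $K$-LT or $K$-ReLU network if every $f_i$ has exactly $K$ relevant variables, a variable being relevant if changing it alone can change the value of $f_i$. For a ReLU function on $\mathbb{R}^n$, this means that $\avec_i$ has exactly $K$ nonzero entries.

Given $m$ distinct observation nodes, the output $\yvec(t)$ is the vector of their values at time $t$. The network is \emph{observable} from these nodes if, for some $N\geq0$, the map
\[
\xvec(0)\longmapsto(\yvec(0),\ldots,\yvec(N))
\]
is injective on the whole state space. We then say that it is observable with horizon $N$.

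\section{Recurrent Neural Networks with Linear Threshold Functions}\label{sec:lt}
In this section we write binary values as $\pm1$. The change of variables $x\mapsto2x-1$ is affine, so it preserves threshold functions and their relevant variables.

Fix $K\geq3$. Let $\sigma$ be the involution of $\{\pm1\}^K$ that exchanges $\one$ and $-\one$ and fixes every other vector. Then
\[
[\sigma(\vvec)]_i=\sgn\Bigl((K-2)v_i-\sum_{j\neq i}v_j\Bigr),
\]
because the expression in parentheses equals $(2r-1)v_i$, where $r$ is the number of entries different from $v_i$. All $K$ variables of this threshold function are relevant. Flipping $v_j$, $j\neq i$, changes its value at $\vvec=\one$, and flipping $v_i$ changes its value whenever the other entries are not all equal.

Let $S\vvec=(v_2,\ldots,v_K,-v_1)$. This is the update of the classical twisted ring (Johnson) counter, and $S^K=-I$. We first treat a single block of $K$ nodes.

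\begin{proposition}\label{prop:block}
Let $K\geq3$, and let $R$ be either $S$ or $\sigma\circ S$. Then $\vvec\in\{\pm1\}^K$ is determined by the values $z_l=[R^l(\vvec)]_K$, $l\in\llbracket0,K\rrbracket$.
\end{proposition}
\begin{proof}
If $R=S$, or if the $S$-orbit of $\vvec$ avoids $\pm\one$, then $R^l(\vvec)=S^l\vvec$ for all $l$. Hence
\[
(z_0,z_1,\ldots,z_K)=(v_K,-v_1,\ldots,-v_K).
\]
In this case $z_K=-z_0$, and $\vvec$ can be read off.

Otherwise, $R=\sigma\circ S$ and $\vvec=\varepsilon S^k\one$ for some $\varepsilon=\pm1$ and $k\in\llbracket0,K-1\rrbracket$. The map $R$ acts as the cycle
\[
\varepsilon\one\to\varepsilon S\one\to\cdots\to\varepsilon S^{K-1}\one\to\varepsilon\one,
\]
so $z_K=z_0$, which distinguishes this case from the first. Among these $K$ vectors, only $\varepsilon\one$ has last entry $\varepsilon$. As $K\geq3$, the sign that occurs exactly once in $z_0,\ldots,z_{K-1}$ is $\varepsilon$, and its position is $-k\bmod K$. This determines $\vvec$.
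\end{proof}

We now place $h$ blocks on a ring.

\begin{theorem}\label{thm:lt}
For all $K\geq3$ and $h\geq1$, there is a $K$-LT network with $n=hK$ nodes that is observable from one node, with horizon $(K+1)h-1$.
\end{theorem}
\begin{proof}
Split the state into blocks $\xvec^{(1)},\ldots,\xvec^{(h)}\in\{\pm1\}^K$, and set
\[
\xvec^{(j)}(t+1)=\sigma\bigl(\xvec^{(j+1)}(t)\bigr)\quad(j<h),\qquad
\xvec^{(h)}(t+1)=\sigma\bigl(S\xvec^{(1)}(t)\bigr).
\]
This is a $K$-LT network, since $S$ only permutes and negates variables. Observe the last node of the first block. With $R=\sigma^h\circ S$, we have $\xvec^{(1)}(t+h)=R(\xvec^{(1)}(t))$, and therefore
\[
y(j-1+lh)=\bigl[R^l\bigl(\sigma^{j-1}(\xvec^{(j)}(0))\bigr)\bigr]_K,
\qquad j\in\llbracket1,h\rrbracket,\ l\in\llbracket0,K\rrbracket.
\]
Since $\sigma$ is an involution, $R$ is $S$ or $\sigma\circ S$. By Proposition~\ref{prop:block}, these outputs determine $\sigma^{j-1}(\xvec^{(j)}(0))$, and hence $\xvec^{(j)}(0)$, for every $j$.
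\end{proof}

No network is observable from the empty set, so the minimum for this network is exactly one. Thus Theorem~\ref{thm:lt} contains \cite[Theorem~1]{sca}.

\section{Recurrent Neural Networks with ReLU Functions}\label{sec:relu}
\subsection{Best-Case Upper Bound}
We begin with the case $n=2K$, which gives \cite[Theorem~2]{sca}.

\begin{proposition}\label{prop:2K}
For every $K\geq1$, there is a general $K$-ReLU network with $n=2K$ nodes that is observable from $K$ nodes, with horizon $2$.
\end{proposition}
\begin{proof}
Let $M$ be an invertible $K\times K$ matrix with positive entries, for example $I+\one\one^{\mathsf T}$. Write $\xvec=(\uvec,\yvec)\in\mathbb{R}^K\times\mathbb{R}^K$, observe $\yvec$, and set
\[
\uvec(t+1)=[-M\uvec(t)]_+,\qquad \yvec(t+1)=[M\uvec(t)]_+.
\]
Every node has exactly $K$ nonzero weights, and $M\uvec(0)=\yvec(1)-\uvec(1)$. Since $\uvec(1)\geq\zero$, we also have $\yvec(2)=M\uvec(1)$. Hence
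\[
\uvec(0)=M^{-1}\yvec(1)-M^{-2}\yvec(2),
\]
and the rest of the initial state is $\yvec(0)$.
\end{proof}

The same argument works for every size and indegree.

\begin{theorem}\label{thm:upper}
For all $1\leq K\leq n$, there is a general $K$-ReLU network with $n$ nodes that is observable from $\lceil n/2\rceil$ nodes, with horizon $2$.
\end{theorem}
\begin{proof}
The case $n=1$ is trivial, so let $d=\lfloor n/2\rfloor\geq1$. Write $\xvec=(\uvec,\yvec)\in\mathbb{R}^d\times\mathbb{R}^{n-d}$, observe $\yvec$, and let $\vvec$ consist of the first $d$ entries of $\yvec$. Let $W$ be a $d\times n$ matrix whose row $i$ has the entry $K$ in column $i$, ones in any $K-1$ other columns, and zeros elsewhere. Write $W\xvec=M\uvec+L\yvec$. The square matrix $M$ is strictly diagonally dominant, hence invertible. Set
\[
\uvec(t+1)=[-W\xvec(t)]_+,\qquad \vvec(t+1)=[W\xvec(t)]_+.
\]
If $n$ is odd, give the one remaining node, which is observed, any ReLU update with $K$ nonzero weights.

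Since $W$ and $\xvec(1)$ are nonnegative, $\vvec(2)=W\xvec(1)$. Also $\vvec(1)-\uvec(1)=W\xvec(0)$. These equations read
\[
M\uvec(1)=\vvec(2)-L\yvec(1),\qquad M\uvec(0)=\vvec(1)-\uvec(1)-L\yvec(0).
\]
The first determines $\uvec(1)$ from the outputs, and the second then determines $\uvec(0)$.
\end{proof}

\subsection{General Lower Bound}
The next statement is known \cite{puthawala,haider}. The proof adapts that of \cite[Theorem~2.2]{gao}: a basis of units can be switched off all at once, so the other units must contain a second basis.

\begin{proposition}\label{prop:layer}
Let $d\geq1$, $B\in\mathbb{R}^{p\times d}$, and $\bvec\in\mathbb{R}^p$. If $G(\zvec)=[B\zvec+\bvec]_+$ is injective on $\mathbb{R}^d$, then $p\geq2d$.
\end{proposition}
\begin{proof}
Injectivity gives $\ker B=\{\zero\}$, so some $d$ rows of $B$ form an invertible matrix $B_1$. Let $\bvec_1$ be the corresponding part of $\bvec$, and let $B_2$ consist of the other $p-d$ rows. If $p-d<d$, choose $\hvec\neq\zero$ with $B_2\hvec=\zero$, and solve
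\begin{equation}\label{eq:off}
B_1\zvec+\bvec_1=-[B_1\hvec]_+
\end{equation}
for $\zvec$. Then $B_1\zvec+\bvec_1\leq\zero$ and $B_1(\zvec+\hvec)+\bvec_1\leq\zero$, while $B_2\zvec=B_2(\zvec+\hvec)$. Hence $G(\zvec)=G(\zvec+\hvec)$, a contradiction.
\end{proof}

This gives \cite[Theorem~3]{sca}.

\begin{theorem}\label{thm:lower}
If a general ReLU network with $n$ nodes, with arbitrary weights, biases, and indegrees, is observable from $m$ nodes, then $m\geq n/2$.
\end{theorem}
\begin{proof}
We may assume $m<n$. Set the observed entries of $\xvec(0)$ to zero, and let $\zvec\in\mathbb{R}^{n-m}$ collect the others. Then $\xvec(1)=[B\zvec+\bvec]_+$ for a fixed $n\times(n-m)$ matrix $B$ and the bias vector $\bvec$. Since $\yvec(0)=\zero$ and all later outputs are functions of $\xvec(1)$, observability forces $\zvec\mapsto\xvec(1)$ to be injective. By Proposition~\ref{prop:layer}, $n\geq2(n-m)$.
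\end{proof}

The main theorem is now proved. We add two consequences of the same argument.

\begin{remark}
The horizon $2$ in Theorem~\ref{thm:upper} is the least possible when $n\notin\{1,3\}$. Suppose that $\yvec(0)$ and $\yvec(1)$ determine $\xvec(0)$. Then the map $\zvec\mapsto\yvec(1)$ in the last proof is an injective layer with $m$ units. Proposition~\ref{prop:layer} gives $m\geq2(n-m)$, so $m\geq2n/3>\lceil n/2\rceil$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:lower} remains true if ReLU is replaced by any continuous, non-injective activation $\rho:\mathbb{R}\to\mathbb{R}$. Such a function has a local extremum $c$, not necessarily strict. For every sufficiently small $|\delta|$, the values of $s\mapsto\rho(s+\delta)-\rho(s)$ at $c$ and at $c-\delta$ have a nonpositive product, so this function has a zero $s(\delta)$. In the proof of Proposition~\ref{prop:layer}, scale $\hvec$ so that the entries $\delta_i$ of $B_1\hvec$ are this small, and replace the right-hand side of \eqref{eq:off} by $(s(\delta_1),\ldots,s(\delta_d))$. Again $G(\zvec)=G(\zvec+\hvec)$.
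\end{remark}

\section{Conclusion}\label{sec:conclusion}
The sharp $n/2$ bound of Sun, Ching, and Akutsu follows from two elementary properties of ReLU units. Units with linearly independent weights can be switched off together, which forces at least half of the nodes to be observed. Units with nonnegative weights and zero bias act linearly after the first step, which lets half of the nodes reveal the rest. For general $K$-ReLU networks on $\mathbb{R}^n$, the best-case number of observation nodes is therefore $\lceil n/2\rceil$ for every $K\in\llbracket1,n\rrbracket$.

For $K$-LT networks, shifting once per circuit of the ring shows that the best-case number is one whenever $K\geq3$ divides $n$. We have not treated the case in which $K$ does not divide $n$.

\end{document}
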